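# KODA by Counting: An Elementary Proof of the Sample-Complexity Theorem for Contrastive Embedding Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The KODA method of Wu, Jalali and Farnia compares two embeddings through the leading eigenvectors of a weighted difference of kernel matrices. Its main statistical guarantee bounds the sampling error of the associated covariance-block matrix. The original proof relies on a Hilbert-space Hoeffding inequality, the Powers–Størmer inequality and the Davis–Kahan theorem. In this work, we give a short proof from the spectral theorem, Cauchy–Schwarz and Markov's inequality. The guarantee needs only an exponential tail for the sample covariance, and a crude count of the terms in one moment supplies that tail. The resulting bound has a smaller constant and no dimension factor. We also reduce KODA's random-feature guarantee to a scalar computation. The eigenvector clauses of the two original theorems are false as printed, because they omit factors of $2$ and $\sqrt2$. We prove them with the sharp factors and still recover both of the high-probability eigenvector bounds that the printed statements would give.

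## 1 Introduction

Kernel matrices offer a way to compare embedding models without labels. Given the kernel matrices $K_A,K_B$ of two embeddings on $n$ reference samples, KODA (Wu, Jalali and Farnia, 2026; hereafter WJF) looks for directions that are large under $K_A$ and small under $K_B$. It finds them among the leading eigenvectors of $K_A-\lambda K_B$, for $\lambda\ge0$.

The reference samples are random, so one needs to know how far the computed spectral problem is from its population version. With $D$ features in total, the two problems are represented by $D\times D$ matrices $\widehat B_\lambda$ and $B_\lambda$, defined in Section 3 through a diagonal weight matrix $S_\lambda$. The sample-complexity theorem [WJF, Theorem 4.4], which we take as the main theorem of that paper, makes two assertions. First, for each $\lambda\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

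$$
\|\widehat B_\lambda-B_\lambda\|_2\;\le\;\varepsilon_\lambda:=12\,\|S_\lambda\|_2\Big(\frac Dn\Big)^{1/4}\Big(1+\sqrt{\log(1/\delta)}\Big). \tag{1}
$$

Second, when the top eigengap $\gamma_\lambda$ of $B_\lambda$ is positive, unit top eigenvectors $v$ of $B_\lambda$ and $\widehat v$ of $\widehat B_\lambda$ satisfy

$$
\sin\angle(\widehat v,v)\;\le\;\|\widehat B_\lambda-B_\lambda\|_2/\gamma_\lambda. \tag{2}
$$

The proof of WJF begins with a sub-Gaussian tail bound for the sample covariance. This is more than (1) requires. The covariance error enters under a square root, so it may grow like $\log(1/\delta)$ and still produce the factor $\sqrt{\log(1/\delta)}$.

In this work, we use this observation to remove the concentration theorem from the proof. We expand the $2k$-th moment of the covariance error, discard the terms of mean zero, and bound the number of remaining index patterns by $k^{2k}$. Two short eigenvector computations then finish the argument. Appendices A.1 and A.2 contain the whole proof, which gives a dimension-free strengthening of (1).

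Assertion (2) cannot be proved as printed: it fails on a two-point distribution. We prove it with a factor $2$, which is necessary. Our matrix bound is below $\varepsilon_\lambda/2$, so the intended conclusion $\sin\angle(\widehat v,v)\le\varepsilon_\lambda/\gamma_\lambda$ holds with its original constant.

We further show that the same count gives the rate $\sqrt{D/n}$, and we simplify the proof of the other theorem of WJF, on random Fourier features. The main proof uses neither addition.

## 2 Related Work

**Concentration of sample covariances.** WJF use the Hilbert-space Hoeffding inequality in the form given by Sutherland et al. (2018). Such inequalities are usually proved by martingale methods, either directly (Pinelis, 1994) or through McDiarmid's inequality (Bach, 2009, Proposition 12). Expanding an even moment and discarding the terms with an unrepeated index is a classical technique; see Hsu (2020) for a sharper scalar estimate, attributed there to Kannan. Our observation is that the crudest version of this technique suffices for (1).

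**Matrix square roots.** The inequality $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_2$ for positive semidefinite (PSD) matrices is well known (Bhatia, 1997, Section X.1), and Cortes et al. (2010) applied it to kernel approximation. We include its folklore proof by a single eigenvector. WJF instead use the trace-norm inequality of Powers and Størmer (1970), and the ensuing change of norm costs them the factor $D^{1/4}$. Proposition 4.4 combines two other familiar ideas: transferring a scalar inequality to the Frobenius norm, as in Araki and Yamagami (1981), and weighting by a regularized inverse covariance, as in Caponnetto and De Vito (2007).

**Eigenvector perturbation.** The $\sin\Theta$ theorem of Davis and Kahan (1970) has constant $1$, but its gap involves eigenvalues of both matrices. Yu, Wang and Samworth (2015) prove a version with the population gap and constant $2$, and show sharpness by making eigenvalues cross. Our counterexamples realize such crossings within KODA's models. Our eigenvector estimates follow the variational argument of Vu and Lei (2012, 2013).

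**Random Fourier features.** These features were introduced by Rahimi and Recht (2007). Sutherland and Schneider (2015) control their $L_2$ error with McDiarmid's inequality. We use convexity to pass to a single matrix entry, followed by the standard Gaussian linearization of a square (Wainwright, 2019, Chapter 2).

## 3 Preliminaries

### 3.1 Feature maps & covariance blocks

We write $\|\cdot\|_2$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ are listed with multiplicity.

Let $\Phi_A$ and $\Phi_B$ be feature maps into the unit balls of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, and put $D=d_1+d_2\ge2$. For i.i.d. samples $X_1,\dots,X_n$, the vectors $z_i=[\Phi_A(X_i);\Phi_B(X_i)]$ satisfy $\|z_i\|_2^2\le2$. Set

$$
G=\mathbb E[z_1z_1^\top],\qquad \widehat G=\frac1n\sum_{i=1}^n z_iz_i^\top,\qquad R=G^{1/2},\qquad \widehat R=\widehat G^{1/2}.
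$$

Both $G$ and $\widehat G$ are PSD with trace at most $2$. Hence

$$
\|G\|_F\le2,\qquad \|R\|_2\le\sqrt2,\qquad\|\widehat R\|_2\le\sqrt2. \tag{3}
$$

### 3.2 Discrepancy matrices & eigengaps

For $\lambda\ge0$, the objects in (1) and (2) are

$$
S_\lambda=\operatorname{diag}(I_{d_1},-\lambda I_{d_2}),\qquad B_\lambda=RS_\lambda R,\qquad \widehat B_\lambda=\widehat RS_\lambda\widehat R,\qquad \gamma_\lambda=\lambda_1(B_\lambda)-\lambda_2(B_\lambda).
$$

## 4 Sample complexity of covariance blocks via counting

### 4.1 An exponential tail from a single moment

The following estimate is the only probabilistic input of this section. Its hypotheses hold in particular when $\|Z_1\|\le\sigma$, which is the case used for the main theorem.

**Proposition 4.1.** *Let $Z_1,\dots,Z_n$ be i.i.d. mean-zero vectors in a Euclidean space, with $\mathbb E\|Z_1\|^2\le\sigma^2$ and $\|Z_1\|^2\le n\sigma^2$ almost surely. For every integer $k\ge1$, with probability at least $1-e^{-k}$,*

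$$
\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|^2\le\frac{e\,k^2\sigma^2}{n}.
$$

*Proof.* See Appendix A.1. ∎

### 4.2 The sample-complexity theorem

**Theorem 4.2.** *Let $\delta\in(0,1)$ and $k=\lceil\log(1/\delta)\rceil$. With probability at least $1-\delta$, simultaneously for all $\lambda\ge0$,*

$$
\|\widehat B_\lambda-B_\lambda\|_2\;\le\;\frac{7\,\|S_\lambda\|_2\sqrt k}{n^{1/4}}\;\le\;\frac{\varepsilon_\lambda}{2}. \tag{4}
$$

*For every sample and every $\lambda$ with $\gamma_\lambda>0$, any unit top eigenvectors $v$ of $B_\lambda$ and $\widehat v$ of $\widehat B_\lambda$ satisfy*

$$
\sin\angle(\widehat v,v)\;\le\;\frac{2\,\|\widehat B_\lambda-B_\lambda\|_2}{\gamma_\lambda}. \tag{5}
$$

*In particular, (1) holds on the event (4), and so does $\sin\angle(\widehat v,v)\le\varepsilon_\lambda/\gamma_\lambda$.*

*Proof.* See Appendix A.2. ∎

**Proposition 4.3.** *The factor $2$ in (5) cannot be replaced by a smaller constant, even if the inequality is required only with probability $1-\delta$ for each $\delta\in(0,1)$. In particular, there is an instance with $n=3$ in which (2) fails with probability at least $9/64$.*

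*Proof.* See Appendix A.3. ∎

**Discussion and comparison of the proofs.** The table lists what replaces each ingredient of the original proof. We keep its expansion of $\widehat B_\lambda-B_\lambda$ into two products.

| Step | Proof of WJF | Present proof |
|---|---|---|
| Covariance error | Hilbert-space Hoeffding inequality | One count and Markov's inequality |
| Square-root error | Powers–Størmer inequality, then a trace-to-Frobenius conversion | One quadratic form |
| Eigenvector error | Davis–Kahan theorem | Comparison of two Rayleigh quotients |

We know of no other published proof of (1). One could shorten the original by quoting the operator-norm inequality from Section 2. That proof would still rest on vector-valued concentration, and so on a martingale argument with exponential moments. Proposition 4.1 removes this dependence.

### 4.3 A faster rate from the same count

Applying Proposition 4.1 to reweighted summands improves the exponent of $n$. No lower bound on the spectrum of $G$ is needed.

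**Proposition 4.4.** *With $\delta$ and $k$ as in Theorem 4.2, with probability at least $1-\delta$, simultaneously for all $\lambda\ge0$,*

$$
\|\widehat B_\lambda-B_\lambda\|_F\le8\,\|S_\lambda\|_2\,k\sqrt{D/n}.
$$

*The exponent of $n$ is optimal.*

*Proof.* See Appendix A.4. ∎

## 5 Multi-modal product kernels via entrywise averaging

Fix paired embeddings $(a_i,b_i)$, $i=1,\dots,n$. Let $\kappa_x,\kappa_t$ be continuous, real, positive-definite functions equal to $1$ at the origin. Draw $\omega_1,\dots,\omega_r$ with characteristic function $\kappa_x$ and $\omega'_1,\dots,\omega'_r$ with characteristic function $\kappa_t$, all independently. The product kernel and its joint random-feature approximation have entries

$$
K_{ij}=\kappa_x(a_i-a_j)\,\kappa_t(b_i-b_j),\qquad
\widetilde K_{ij}=\frac1r\sum_{\ell=1}^r\cos\big(\langle\omega_\ell,a_i-a_j\rangle+\langle\omega'_\ell,b_i-b_j\rangle\big).
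$$

The quantity $\|\widetilde K-K\|_F^2/n^2$ is an average of squared scalar errors, so vector-valued concentration is again unnecessary.

**Theorem 5.1.** *For $\delta\in(0,1)$, put $\eta=\big(2+\sqrt{8\log(1/\delta)}\big)/\sqrt r$. With probability at least $1-\delta$,*

$$
\frac1n\|\widetilde K-K\|_F\le\sqrt{\frac{2+4\log(1/\delta)}{r}}\le\frac{\eta}{\sqrt2}. \tag{6}
$$

*If $\Delta_q=\lambda_q(K)-\lambda_{q+1}(K)>0$, then top-$q$ eigenspaces $U$ of $K$ and $\widetilde U$ of $\widetilde K$ always satisfy*

$$
\|\sin\Theta(\widetilde U,U)\|_F\le\frac{\sqrt2\,\|\widetilde K-K\|_F}{\Delta_q}, \tag{7}
$$

*and the factor $\sqrt2$ is optimal.*

*Proof.* See Appendix A.5. ∎

The corresponding statement [WJF, Theorem 5.1] has $\eta$ on the right of (6) and omits the factor $\sqrt2$ in (7). Combining (6) and (7) recovers its intended conclusion, $\|\sin\Theta(\widetilde U,U)\|_F\le n\eta/\Delta_q$.

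## 6 Conclusion and Limitations

KODA's sample-complexity bound follows from one moment count and elementary linear algebra. Both matrix bounds of WJF hold in stronger forms, and both of the resulting eigenvector guarantees hold with their original constants. The two deterministic perturbation clauses hold only after correction. As in WJF, the results concern the spectral problem at a common value of $\lambda$. They do not compare the multiplier selected from the sample with the one that the population problem would select.

## A Proofs

### A.1 Proof of Proposition 4.1

Expand

$$
\Big\|\sum_iZ_i\Big\|^{2k}=\sum_{i_1,\dots,i_{2k}}\langle Z_{i_1},Z_{i_2}\rangle\cdots\langle Z_{i_{2k-1}},Z_{i_{2k}}\rangle,
$$

and group the terms by the partition of the $2k$ positions into classes of equal indices. If some index occurs exactly once, the term is linear in an independent mean-zero vector and has expectation zero. Every other partition has at most $k$ classes, so there are at most $k^{2k}$ of them.

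A partition with class sizes $m_1,\dots,m_s\ge2$ accounts for at most $n^s$ terms. By Cauchy–Schwarz and independence, their total expectation is at most

$$
\prod_{j=1}^s n\,\mathbb E\|Z_1\|^{m_j}\le\prod_{j=1}^s n\sigma^2\,(n\sigma^2)^{(m_j-2)/2}=(n\sigma^2)^k.
$$

Thus $\mathbb E\|\frac1n\sum_iZ_i\|^{2k}\le(k^2\sigma^2/n)^k$, and Markov's inequality gives the claim. ∎

### A.2 Proof of Theorem 4.2

The matrices $Z_i=z_iz_i^\top-G$ are i.i.d. with mean zero. By (3),

$$
\|Z_i\|_F^2=\|z_i\|_2^4-2z_i^\top Gz_i+\|G\|_F^2\le8. \tag{8}
$$

Proposition 4.1 therefore gives $\|\widehat G-G\|_F^2\le8ek^2/n$ with probability at least $1-e^{-k}\ge1-\delta$.

Choose a unit vector $u$ with $(\widehat R-R)u=tu$ and $|t|=\|\widehat R-R\|_2$. Since $\widehat G-G=\widehat R(\widehat R-R)+(\widehat R-R)R$ and $R,\widehat R$ are PSD,

$$
\|\widehat G-G\|_F\ge|u^\top(\widehat G-G)u|=|t|\,\big(u^\top\widehat Ru+u^\top Ru\big)\ge|t|\,\big|u^\top\widehat Ru-u^\top Ru\big|=t^2.
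$$

Combining these two bounds with (3) and the identity

$$
\widehat B_\lambda-B_\lambda=(\widehat R-R)S_\lambda\widehat R+RS_\lambda(\widehat R-R), \tag{9}
$$

we obtain, for all $\lambda$ at once,

$$
\|\widehat B_\lambda-B_\lambda\|_2\le2\sqrt2\,\|S_\lambda\|_2\,|t|\le(512e)^{1/4}\,\|S_\lambda\|_2\,\sqrt k\;n^{-1/4}.
$$

The first inequality in (4) follows from $512e<7^4$. The second follows from $7<6\cdot2^{1/4}\le6D^{1/4}$ and $\sqrt k\le1+\sqrt{\log(1/\delta)}$.

For (5), put $H=\widehat B_\lambda-B_\lambda$ and $\theta=\angle(\widehat v,v)$. Then

$$
\gamma_\lambda\sin^2\theta\;\le\;v^\top B_\lambda v-\widehat v^\top B_\lambda\widehat v\;\le\;\widehat v^\top H\widehat v-v^\top Hv\;=\;(\widehat v-v)^\top H(\widehat v+v)\;\le\;2\|H\|_2\sin\theta.
$$

The first inequality comes from expanding $\widehat v$ in an eigenbasis of $B_\lambda$. The second is $v^\top\widehat B_\lambda v\le\widehat v^\top\widehat B_\lambda\widehat v$. The last uses $\|\widehat v-v\|_2\|\widehat v+v\|_2=2\sin\theta$. Dividing by $\gamma_\lambda\sin\theta$ gives (5), which is trivial when $\sin\theta=0$. ∎

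### A.3 Proof of Proposition 4.3

Take $d_1=d_2=2$ and $\lambda=0$. Let $\Phi_A(X)=\Phi_B(X)$ equal the basis vector $e_j$ with probability $p_j$, where $(p_1,p_2)=(3/4,1/4)$. Write $\widehat p_j$ for the empirical frequencies and $w_j=[e_j;e_j]/\sqrt2$.

Then $R=\sum_j\sqrt{2p_j}\,w_jw_j^\top$, and likewise for $\widehat R$. Also, $w_j^\top S_0w_l$ equals $1/2$ if $j=l$ and $0$ otherwise. Hence

$$
B_0=\sum_jp_j\,w_jw_j^\top,\qquad\widehat B_0=\sum_j\widehat p_j\,w_jw_j^\top,\qquad\gamma_0=\frac12,\qquad\|\widehat B_0-B_0\|_2=\Big|\widehat p_1-\frac34\Big|.
$$

For odd $n\ge3$, the event $\widehat p_1=\frac12-\frac1{2n}$ has positive probability. On this event $v=\pm w_1$ and $\widehat v=\pm w_2$, so

$$
\sin\angle(\widehat v,v)=1,\qquad\frac{\|\widehat B_0-B_0\|_2}{\gamma_0}=\frac12+\frac1n.
$$

Any constant below $2$ therefore fails once $n$ is large and $\delta$ is smaller than the probability of this event. For $n=3$, the ratio is $5/6$ and the probability is $3\cdot\frac34\cdot\frac1{16}=\frac9{64}$. ∎

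### A.4 Proof of Proposition 4.4

Let $w_1,\dots,w_D$ be an orthonormal basis with $Rw_j=\rho_jw_j$, and set

$$
\tau=\frac{2}{\sqrt{nD}},\qquad\mu_j=\max(\rho_j,\tau),\qquad T=\sum_j\mu_j^{-1}w_jw_j^\top.
$$

For every $y\ge0$, either $y+\rho_j\le\tau$ or $y+\rho_j\ge\mu_j$. In both cases

$$
(y-\rho_j)^2\le\tau^2+(y^2-\rho_j^2)^2/\mu_j^2.
$$

Applied to the eigenvalues of $\widehat R$, this gives $(\widehat R-\rho_jI)^2\preceq\tau^2I+(\widehat G-\rho_j^2I)^2/\mu_j^2$. Evaluating both quadratic forms at $w_j$ and summing over $j$ yields

$$
\|\widehat R-R\|_F^2\le\frac4n+\|(\widehat G-G)T\|_F^2.
$$

The matrix $(\widehat G-G)T$ is the average of the i.i.d. mean-zero matrices $Z_iT$. By (8), $\|Z_iT\|_F^2\le8/\tau^2=2nD$. Since centering does not increase the second moment,

$$
\mathbb E\|Z_iT\|_F^2\le\mathbb E\big[\|z_i\|_2^2\,\|Tz_i\|_2^2\big]\le2\sum_j\rho_j^2/\mu_j^2\le2D.
$$

Proposition 4.1 with $\sigma^2=2D$ shows that, with probability at least $1-\delta$,

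$$
\|\widehat R-R\|_F^2\le\frac{4+2ek^2D}{n}\le\frac{8k^2D}{n},
$$

where we used $D\ge2$. By (3) and (9), $\|\widehat B_\lambda-B_\lambda\|_F\le2\sqrt2\,\|S_\lambda\|_2\|\widehat R-R\|_F$, which proves the bound.

In the example of Appendix A.3, the error $|\widehat p_1-3/4|$ is of order $n^{-1/2}$ by the central limit theorem. The exponent is therefore optimal. ∎

### A.5 Proof of Theorem 5.1

We use Hoeffding's scalar lemma (Hoeffding, 1963): a random variable $Y\in[-1,1]$ satisfies $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2/2}$ for all real $s$.

Each cosine in $\widetilde K_{ij}$ has mean $K_{ij}$, because characteristic functions of independent variables multiply. Hence $\xi_{ij}=\sqrt r\,(\widetilde K_{ij}-K_{ij})$ satisfies $\mathbb Ee^{s\xi_{ij}}\le e^{s^2/2}$. Let $g$ be an independent standard normal variable. By convexity of the exponential,

$$
\mathbb E\exp\Big(\frac{r\|\widetilde K-K\|_F^2}{4n^2}\Big)\le\frac1{n^2}\sum_{i,j}\mathbb Ee^{\xi_{ij}^2/4}=\frac1{n^2}\sum_{i,j}\mathbb Ee^{g\xi_{ij}/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2<e^{1/2}.
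$$

Markov's inequality gives the first bound in (6). The second is $\sqrt{4+8L}\le2+\sqrt{8L}$ with $L=\log(1/\delta)$.

For (7), let $P,\widetilde P$ be the orthogonal projectors onto $U,\widetilde U$, and put

$$
h^2=\|\sin\Theta(\widetilde U,U)\|_F^2=q-\operatorname{tr}(P\widetilde P)=\tfrac12\|\widetilde P-P\|_F^2.
$$

In an ordered orthonormal eigenbasis of $K$, the diagonal entries $c_j\in[0,1]$ of $\widetilde P$ satisfy $\sum_{j\le q}(1-c_j)=\sum_{j>q}c_j=h^2$. Therefore

$$
\langle K,P-\widetilde P\rangle_F=\sum_{j\le q}\lambda_j(K)(1-c_j)-\sum_{j>q}\lambda_j(K)c_j\ge\Delta_qh^2.
$$

Exchanging the roles of the two matrices gives $\langle\widetilde K,\widetilde P-P\rangle_F\ge0$. Adding the two inequalities, we get

$$
\Delta_qh^2\le\langle\widetilde K-K,\widetilde P-P\rangle_F\le\sqrt2\,h\,\|\widetilde K-K\|_F,
$$

which proves (7).

For optimality, take Gaussian kernels, $n=2$ distinct pairs, and $q=r=1$. Then $K_{12}=\rho\in(0,1)$ and $\Delta_1=2\rho$. The entry $\widetilde K_{12}$ is the cosine of a nondegenerate Gaussian variable, so for any $\alpha\in(0,1)$ it lies in $(-\alpha\rho,0)$ with positive probability. On this event, the top eigenvectors of $K$ and $\widetilde K$ are proportional to $(1,1)$ and $(1,-1)$. Thus $h=1$, whereas $\|\widetilde K-K\|_F/\Delta_1<(1+\alpha)/\sqrt2$. Letting $\alpha\to0$ rules out every constant below $\sqrt2$. ∎
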